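# The Data Size Needed for Removing Deceptive Patterns in an Arbitrary Domain: Counting Patterns Is Optimal up to a Factor log\*

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A pattern is deceptive if it looks frequent in the true examples, or infrequent in the false examples, only by chance. Haraguchi, Yagiura, Boros and Ibaraki proposed to estimate the data size that removes such patterns by counting the patterns expected in uniformly random data. We ask what should be counted in an arbitrary domain. A cover is a set of patterns that approximates every pattern from inside. A small cover guarantees, by the union bound, that few false examples suffice. We prove the converse for every distribution and every family of patterns closed under intersection. If $m$ examples underestimate no probability by more than $\delta\ge m^{-1/2}$, in expectation, then there is a cover with $e^{O(\delta m)}$ members and error $O(\delta\log^*m)$. This determines the largest underestimate up to a factor $O(\log^*m)$. We show that this factor is unavoidable, already for Boolean patterns. For the true examples, we prove that randomly labeled data from the same distribution give the correct estimate up to a constant factor.

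***key words:*** *frequent/infrequent patterns, expectation thresholds, bracketing, one-sided uniform convergence, probabilistic analysis*

## 1. Introduction

### 1.1 Background

Pattern mining examines a great number of candidates on one data set. Some of them look good by accident, and one wants to know how many examples are needed before such accidents cease.

Haraguchi et al. [9] computed the size at which the expected number of good patterns in uniformly random data falls below one. They hypothesized that this size also serves for other domains, and supported the hypothesis by experiments. They left its theoretical study, and its extension to other kinds of patterns, as future work.

Their proposal contains two ideas: an expected count of patterns locates the needed size, and random data can stand in for real data. In this paper, we determine how far each idea holds when nothing is assumed about the distribution.

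### 1.2 Preliminaries

Let $P$ be a distribution on a finite set $\Omega$, and let $\mathcal T$ be a nonempty family of subsets of $\Omega$ that is *closed under intersection*. We call its members *patterns*.

The main case is $\Omega=\mathbf B^n=\{0,1\}^n$ with the family $\mathcal T_n$ of Boolean patterns. It consists of $\emptyset$ and all sets $\{x: x|_J=b\}$ with $J\subseteq\{1,\dots,n\}$ and $b\in\mathbf B^{|J|}$. Other cases are item sets, boxes, convex sets, and conjunctions of subgraph conditions.

Let $X$ consist of $m$ independent examples from $P$, and let $f(t,X)$ be the proportion of them that lie in $t$. We define
$$\Delta^+(m)=\mathbb E\max_{t\in\mathcal T}\bigl(f(t,X)-P(t)\bigr),\qquad \Delta^-(m)=\mathbb E\max_{t\in\mathcal T}\bigl(P(t)-f(t,X)\bigr).$$
With $p=\max_tP(t)$, we put
$$\sigma=\frac p{\sqrt m}+\frac{\ln 2m}{m}\le\frac3{\sqrt m},\qquad \bar\Delta^\pm(m)=\Delta^\pm(m)+\sigma .$$

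A *cover* is a subfamily $\mathcal K\subseteq\mathcal T$ such that every pattern contains a member of $\mathcal K$. Its *loss* is
$$\varepsilon(\mathcal K)=\max_{t\in\mathcal T}\ \min_{s\in\mathcal K,\ s\subseteq t}P(t\setminus s).$$
Let $N(\varepsilon)$ be the least size of a cover with loss at most $\varepsilon$. With independent standard Gaussians $\gamma_x$, we define
$$w(\mathcal K)=\mathbb E\max_{s\in\mathcal K}\sum_{x\in s}\sqrt{P(x)}\,\gamma_x,\qquad F(m)=\min_{\mathcal K}\left\{\varepsilon(\mathcal K)+\frac{\ln|\mathcal K|}{m}+\frac{w(\mathcal K)}{\sqrt m}\right\}.$$
The width $w(\mathcal K)$ depends only on the probabilities $P(s\cap s')$, and it is at most $\sqrt{2p\ln|\mathcal K|}$.

We write $\log^{(j)}$ for the $j$-th iterate of $x\mapsto\max\{1,\log_2x\}$, and $\log^*m$ for the least $j\ge1$ with $\log^{(j)}m=1$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

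### 1.3 Description of Problems and Results

Let the true examples $X_1$ and the false examples $X_0$ be drawn from $P_1$ and $P_0$. As in [9], $t$ is an $(a_1,a_0)$-*pattern* if $f(t,X_1)\ge a_1$ and $f(t,X_0)\le a_0$. We call it $\delta$-*deceptive* if, nevertheless, $P_1(t)<a_1-\delta$ or $P_0(t)>a_0+\delta$.

Consider the least margin $\delta$ at which no thresholds $(a_1,a_0)$ yield a $\delta$-deceptive Boolean pattern. Its expectation lies between the maximum and the sum of $\Delta^+(|X_1|)$ for $P_1$ and $\Delta^-(|X_0|)$ for $P_0$. Thus $\Delta^+$ governs the needed number of true examples, and $\Delta^-$ that of false examples.

Counting gives a sufficient condition. The expected number of members of a cover $\mathcal K$ that are underestimated by more than $\delta$ is at most $|\mathcal K|e^{-2m\delta^2}$. If there is no such member, then no pattern is underestimated by more than $\delta+\varepsilon(\mathcal K)$. In the same way, Hoeffding's lemma gives
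$$\Delta^-(m)\le\varepsilon+\sqrt{\frac{\ln N(\varepsilon)}{2m}}.\tag{1}$$

**Problem 1:** Is a small cover the only possible reason for $\Delta^-(m)$ to be small?

Our main result is that it is. For every $P$, $\mathcal T$, $m$ and integer $j\ge1$,
$$\ln N\bigl(Cj\,\bar\Delta^-(m)\bigr)\le C\,m\,\bar\Delta^-(m)\,\log^{(j)}m\tag{2}$$
holds (Theorem 3). The number of variables does not appear. From (2) we obtain
$$c\,\bar\Delta^-(m)\le F(m)+\sigma\le C\,\bar\Delta^-(m)\log^*m\tag{3}$$
(Theorem 5). Neither the iterated logarithm in (2) nor the factor $\log^*m$ in (3) can be removed (Theorem 1).

For the second idea, let $Y_1,Y_0$ be independent samples of size $m$ from the same $P$, so that the labels carry no information. The quantity
$$\Delta^{\rm rnd}(m)=\mathbb E\max_t\bigl(f(t,Y_1)-f(t,Y_0)\bigr)$$
is the expected largest $a_1-a_0$ for which this random data set has an $(a_1,a_0)$-pattern.

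**Problem 2:** Does $\Delta^{\rm rnd}$ have the order of $\Delta^+$ and of $\Delta^-$?

For $\Delta^+$ it always does, up to the term $\sigma$ (Corollary 2). For $\Delta^-$ it can be too large by a power of $m$ (Example 2).

Section 2 reviews related works. Section 3 studies particular domains, which show the limits of any general result. Section 4 proves the general bounds, and Sect. 5 concludes.

## 2. Related Works

Sufficient sample sizes for frequent patterns have been derived from the union bound [18], the VC dimension [15] and Rademacher averages [16]. Rademacher averages are essentially $\Delta^{\rm rnd}$ and describe the two-sided deviation. Their structure is known through the Bernoulli theorem [2], [12] and Talagrand's Theorem 6.8.3 in [17]. These results give no lower bound on $\Delta^-$. Vapnik and Chervonenkis gave an asymptotic criterion for one-sided convergence, in terms of the entropy of minorant functions on random samples [20, Chap. 2].

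A relative-error version of our covers was introduced by Xin et al. [21] to compress the output of a mining algorithm. In probability theory, $N(\varepsilon)$ is a one-sided bracketing number, and the sufficiency expressed by (1) is classical [5]. Bracketing numbers are finite for separable VC classes [1], and for separable classes with uniform convergence under *all* distributions [19]. For one distribution and a general class there is no converse (Example 1).

For a family closed under intersection, a cover is easy to find if *both* deviations are small. One applies the closure algorithm [10] to the $2^m$ subsets of a typical sample. In (2) only one deviation is assumed small, and the exponent is proportional to $m\bar\Delta^-$.

The assertion that a suitable first moment locates a threshold is the theme of the Kahn–Kalai conjecture. Park and Pham proved it for increasing events [13], and proved an analogue for upper tails of positive processes [14]. Being infrequent is a decreasing event, and for such events Gunby et al. [8] found polynomial gaps in general. The container lemma of Campos and Samotij [3] applies to arbitrary decreasing families, but the number of containers depends on the ground set. Inequality (2) is a first moment theorem for lower tails without such dependence. A $\log^*$ also occurs in [7], in the different problem of comparing two expectation thresholds of an increasing event.

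The process in Lemma 3 is a localization scheme in the sense of Chen and Eldan [4]. Lemma 2 uses a standard interpolation between Poisson and Gaussian disorder (see [6]). To our knowledge, the new ingredients are the way Lemma 3 plays two sizes of intersections against each other, its iteration, and the matching construction in Theorem 1.

## 3. Studies on Particular Domains

### 3.1 Two Simple Domains

The first example shows that closure under intersection is needed in (2).

**Example 1:** Let the $n$ variables be independent, each being 0 with probability $n^{-1/2}$. Consider only the $n$ sets $\{x_v=1\}$. Fix $m$ and let $n\to\infty$. Some variable vanishes in three examples with probability at most $m^3n^{-1/2}$, so $\Delta^-(m)\le2/m+o(1)$. However, a set of probability at least $1/2$ lies in at most $\sqrt n$ of these sets. A cover with loss $1/4$ therefore needs $\sqrt n$ members, even if arbitrary sets are allowed.

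The second shows that randomly labeled data do not determine $\Delta^-$.

**Example 2:** Divide the variables into $k=\lceil m^{1/3}\rceil$ equal blocks. An example chooses a block uniformly. The variables of that block are independently 1 with probability $1/k$, and all other variables are 1.

A Boolean pattern that requires a 0 has probability at most $1/k$. A pattern that requires only 1's contains all examples of the blocks it does not mention, and has conditional probability at most $1/k$ in each other block. Hence $\Delta^-(m)\le1/k+\sqrt{k/m}=O(m^{-1/3})$.

As $n\to\infty$, with probability tending to one, every block has a variable that is 1 in all $m$ examples. The conjunction of these $k$ variables has frequency 1 and probability $1/k$. Hence $\Delta^{\rm rnd}(m)\ge\Delta^+(m)\ge1-1/k-o(1)$.

### 3.2 A Domain That Forces the Iterated Logarithm

We next mix $R$ product distributions whose biases form a tower. A pattern of any given length can then be seriously underestimated in only one of them.

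**Theorem 1:** Let $A\ge R\ge4$ be integers. There are $n\ge m$ and a distribution on $\mathbf B^n$ such that, for $\mathcal T_n$,
$$\log^{(3R)}n\le A,\qquad\bar\Delta^-(m)\le\frac5R,\qquad\log_2N(1/4)\ge\frac{Am}2 .$$
If $A=R$, then $F(m)\ge\bar\Delta^-(m)(\log^*n)/80$.

**Proof:** Put $d_1=A$, $d_{i+1}=2^{4AR^2d_i}$, $m=d_R$ and $n=2^{Am}$. Since $4d^4\le2^{2^d}$ for $d\ge4$, we have $\log^{(3)}d_{i+1}\le d_i$ and $\log^{(3)}n\le m$. This gives the first claim.

An example chooses a *layer* $i\in\{1,\dots,R\}$ uniformly, and then sets each variable to 0 independently with probability $1/d_i$. A pattern that requires a 0 has probability at most $1/A\le1/R$. The patterns $\emptyset$ and $\mathbf B^n$ have no deviation.

Let $t$ require 1's in $k\ge1$ variables, and let $i$ be the first layer with $k<Rd_i$. In each earlier layer, $t$ has conditional probability at most $e^{-R}\le1/R$. If $i$ does not exist or equals $R$, then $P(t)\le2/R$. Otherwise,
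$$P(t)\le2/R+\Pr(\text{layer}>i).$$
An example lies in a layer above $i$ and outside $t$ with probability at most
$$k/d_{i+1}\le k2^{-4ARk}\le2^{-3ARk}.$$
At least $m/R$ examples do so with probability at most $2^m2^{-3Akm}$. There are at most $n^k=2^{Akm}$ choices of $t$. So this happens for some $k$ and $t$ with probability at most $\sum_{k\ge1}2^{-km}\le2^{1-m}$.

The empirical distribution of the layers has expected $\ell_1$-error at most $\sqrt{R/m}$. Since $m\ge2^{4R^4}$, we conclude that
$$\bar\Delta^-(m)\le\frac3R+\sqrt{\frac Rm}+2^{1-m}+\frac3{\sqrt m}\le\frac5R .$$

Now take a cover with loss at most $1/4$. Each set $\{x_v=1\}$ has probability at least $3/4$, so it contains a member $s$ with $P(s)\ge1/2$. Such an $s$ requires only 1's, say in $k$ variables, and $v$ is one of them. From $1/2\le(1-1/m)^k$ we get $k\le m$. The cover therefore has at least $n/m\ge2^{Am/2}$ members.

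It follows that $F(m)\ge1/4$. If $A=R$, then $\log^*n\le4R$, and the last claim follows. □

Thus (3) is tight. Moreover, with $j=3R$, every cover with loss at most $j\bar\Delta^-(m)/60$ has $\log_2|\mathcal K|\ge(m/2)\log^{(j)}m$. So the trade-off in (2) is optimal up to the constant in front of $j$.

## 4. Bounds on the Needed Data Size

### 4.1 Preliminaries

Fix $m$ and put $\xi=mP$. For a function $u$, write $\xi(u)=\sum_x\xi(x)u(x)$. We identify sets with their indicator functions. Let $\Pi$ be a Poisson process on $\Omega$ with intensity $\xi$, and let $\Pi(t)$ be its number of points in $t$. Put
$$S^\pm=\mathbb E\max_{t\in\mathcal T}\ \pm\bigl(\Pi(t)-\xi(t)\bigr),\qquad G(u)=\sum_x\sqrt{\xi(x)}\,u(x)\gamma_x .$$

We use the following known bound.

**Theorem 2:** (Sudakov; see [11, Theorem 3.18]) If $Z_1,\dots,Z_N$ are jointly Gaussian and centered, and $\mathbb E(Z_i-Z_k)^2\ge\eta^2$ for $i\ne k$, then $\mathbb E\max_iZ_i\ge c\eta\sqrt{\ln N}$.

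We also use two elementary facts on the relative entropy of distributions on $\mathcal T$. For a subfamily $\mathcal A$, the data processing inequality gives $\mathrm{KL}(\pi\|\mu)\ge\pi(\mathcal A)\ln(1/\mu(\mathcal A))-\ln2$. Hence
$$\pi(\mathcal A)\ge\tfrac12\quad\Longrightarrow\quad\mu(\mathcal A)\ge\tfrac14e^{-2\mathrm{KL}(\pi\|\mu)}.\tag{4}$$
If $\pi'$ is a random distribution with $\mathbb E\pi'=\pi$, then
$$\mathbb E\,\mathrm{KL}(\pi'\|\mu)=\mathrm{KL}(\pi\|\mu)+\mathbb E\,\mathrm{KL}(\pi'\|\pi).\tag{5}$$

The first lemma lets us replace the sample by $\Pi$.

**Lemma 1:** $\ \frac12m\Delta^\pm(m)-p\sqrt m\le S^\pm\le\frac32m\Delta^\pm(m)+p\sqrt m$.

**Proof:** Put $d(k)=k\Delta^\pm(k)$ and $d(0)=0$. By Jensen's inequality, $d(k)$ is nondecreasing. By averaging over the omission of one example, $d(k)/k$ is nonincreasing. Thus
$$\min\{1,k/m\}\,d(m)\le d(k)\le\max\{1,k/m\}\,d(m).$$
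For $Q=\Pi(\Omega)$, we have $\mathbb E(Q-m)_+=\mathbb E(m-Q)_+\le\sqrt m/2$. So $\mathbb E\,d(Q)$ lies between $d(m)/2$ and $3d(m)/2$. It differs from $S^\pm$ by at most $p\,\mathbb E|Q-m|\le p\sqrt m$. □

The second compares $\Pi$ with $G$. For a distribution $\nu$ on $\mathcal T$ and a random process $Z$, put $\Phi_\nu(Z)=\mathbb E\ln\sum_s\nu(s)e^{Z(s)}$.

**Lemma 2:** If $|\beta|\le1$, then $\Phi_\nu(\beta G/2)\le\Phi_\nu(\beta(\Pi-\xi))\le\Phi_\nu(2\beta G)$.

**Proof:** For $0\le\tau\le1$, let $\Pi_\tau$ be a Poisson process with intensity $\tau\xi$, independent of $G$. Put $Z_\tau=\beta(\Pi_\tau-\tau\xi)+\lambda\sqrt{1-\tau}\,G$. Let $g_x$ be the probability that $x\in s$ when $s$ has weight proportional to $\nu(s)e^{Z_\tau(s)}$. Differentiating in the Poisson means and the Gaussian variances gives
$$\frac{d}{d\tau}\Phi_\nu(Z_\tau)=\sum_x\xi(x)\,\mathbb E\Bigl[\ln(1-g_x+g_xe^\beta)-\beta g_x-\frac{\lambda^2}2g_x(1-g_x)\Bigr].$$
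On $[-1,1]$, the second derivative of $u\mapsto\ln(1-g+ge^u)$ lies between $g(1-g)/e$ and $e\,g(1-g)$. So the bracket is nonnegative for $\lambda=\beta/2$ and nonpositive for $\lambda=2\beta$. Compare $\tau=0$ with $\tau=1$. □

Finally, put $\mathcal T_\ell(t)=\{s\in\mathcal T:s\subseteq t,\ \xi(t\setminus s)\le\ell\}$. An $(\ell,h)$-*fractional cover* is a distribution $\nu$ on $\mathcal T$ with $\nu(\mathcal T_\ell(t))\ge e^{-h}$ for every $t$. By the minimax theorem, one exists if and only if every distribution $\mu$ on $\mathcal T$ admits an $s\in\mathcal T$ with
$$\mu\{t:s\in\mathcal T_\ell(t)\}\ge e^{-h}.\tag{6}$$

### 4.2 Probabilistic Analyses on Intersections

For a distribution $\pi$ on $\mathcal T$, define
$$g_\pi(x)=\pi\{t:x\in t\},\qquad L_k(\pi)=\xi\bigl(g_\pi-g_\pi^k\bigr).$$
Thus $L_k(\pi)$ is the expected measure lost when one pattern drawn from $\pi$ is replaced by the intersection of $k$ independent ones.

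To obtain (6), we seek a $\pi$ close to $\mu$ for which $L_k(\pi)$ is small even when $k\gg m$. We start from $L_1=0$. The next lemma passes from $k$ to an almost exponentially larger $K$, at the price of one additional $S^-$. The reason is that $k$ independent patterns can share the work of avoiding a sample, so that each has to avoid only a $1/k$ fraction of it.

**Lemma 3:** For every $\pi$ and all integers $k,K\ge1$, there is a random distribution $\pi'$ with $\mathbb E\pi'=\pi$ such that
$$\mathbb EL_K(\pi')\le L_k(\pi)+S^-,\tag{7}$$
$$\mathbb E\,\mathrm{KL}(\pi'\|\pi)\le\frac{1+\ln K}{k}\,\mathbb EL_K(\pi').\tag{8}$$
For $k=1$, the family need not be closed under intersection.

**Proof:** *The tilt.* For a distribution $\theta$ on $\mathcal T$ and $x\in\Omega$, write $g=g_\theta(x)$ and define
$$\theta^x(t)=\begin{cases}\theta(t)\,g^{K-1}&\text{if }x\in t,\\ \theta(t)\,(1+g+\dots+g^{K-1})&\text{if }x\notin t.\end{cases}$$
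This is a distribution, under which $x\in t$ has probability $b=g^K$. For $0<g<1$, put $z=(1-b)/(1-g)$, so that $1\le z\le K$. Since $b\le g$ and $(1-g)\ln z\le(1-g)(z-1)=g-b$,
$$\mathrm{KL}(\theta^x\|\theta)=b\ln\frac bg+(1-g)\ln z+(g-b)\ln z\le(1+\ln K)(g-g^K).\tag{9}$$
If $g\in\{0,1\}$, then $\theta^x=\theta$ and the bound is trivial.

*The process.* Let each point $x$ arrive in continuous time as a Poisson process of rate $\xi(x)$, independently of the others. Start from $\pi_0=\pi$. When $x$ arrives, replace the current distribution $\theta$ by $\theta^x$. Between arrivals, follow
$$\frac{d\pi_\tau}{d\tau}=-\sum_x\xi(x)\,(\pi_\tau^x-\pi_\tau).$$
This polynomial vector field is tangent to the simplex, and its $t$-th coordinate is at most $mK\pi_\tau(t)$ in absolute value. So $\pi_\tau$ remains a distribution with the same support as $\pi$. The drift compensates the jumps exactly, and hence $\pi_\tau$ is a bounded martingale.

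Let $\pi'$ be the value of this process at an independent uniform time in $[0,1/k]$. Then $\mathbb E\pi'=\pi$.

*Proof of (8).* The function $\varphi(\theta)=\mathrm{KL}(\theta\|\pi)$ and its derivative along the drift are bounded on distributions with the support of $\pi$. The generator of the process maps $\varphi$ to
$$\sum_x\xi(x)\bigl[\varphi(\theta^x)-\varphi(\theta)-\nabla\varphi(\theta)\cdot(\theta^x-\theta)\bigr]=\sum_x\xi(x)\,\mathrm{KL}(\theta^x\|\theta).$$
By (9), this is at most $(1+\ln K)L_K(\theta)$. For every $\tau\le1/k$, Dynkin's formula therefore gives
$$\mathbb E\varphi(\pi_\tau)\le(1+\ln K)\int_0^{1/k}\mathbb EL_K(\pi_u)\,du=\frac{1+\ln K}k\,\mathbb EL_K(\pi').$$

*Proof of (7).* Run the process until time $1/k$, and draw $t$ from $\pi_{1/k}$. Unconditionally, $t$ has law $\pi$. Suppose that $x$ arrives at time $\tau$. By optional stopping, the probability of $x\in t$, given the history including this arrival, is $g_{\pi_\tau}(x)=g_{\pi_{\tau-}}(x)^K$. So the expected number of arrivals that lie in $t$ is
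$$\int_0^{1/k}\mathbb E\,\xi(g_{\pi_\tau}^K)\,d\tau=\frac1k\,\mathbb E\,\xi(g_{\pi'}^K).$$

Perform $k$ independent runs, with outcomes $t_1,\dots,t_k$, and put $t^*=t_1\cap\dots\cap t_k\in\mathcal T$. The arrivals of all runs together form a Poisson process $\Pi$ with intensity $\xi$. An arrival of run $i$ can lie in $t^*$ only if it lies in $t_i$. Hence $\mathbb E\Pi(t^*)\le\mathbb E\xi(g_{\pi'}^K)$. By independence, $\mathbb E\xi(t^*)=\xi(g_\pi^k)$. Therefore
$$S^-\ge\xi(g_\pi^k)-\mathbb E\xi(g_{\pi'}^K).$$
Since $\mathbb Eg_{\pi'}=g_\pi$, this is (7). □

The next lemma turns near containment into exact containment, for any number of patterns at once.

**Lemma 4:** Let $\mathcal A\subseteq\mathcal T$ be nonempty and $V\subseteq\Omega$. Suppose that $\xi(V\setminus t)\le1/2$ and $\xi(t\setminus V)\le\ell$ for all $t\in\mathcal A$. Then $s=\bigcap\mathcal A$ satisfies $\xi(t\setminus s)\le3\ell+2S^-+1$ for all $t\in\mathcal A$.

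**Proof:** Put $U=V\setminus s$. Fix $t_0\in\mathcal A$, and for each $x\in U$ fix $t_x\in\mathcal A$ with $x\notin t_x$. Let $t^*$ be the intersection of $t_0$ and the sets $t_x$ for the points $x$ of $\Pi$ in $U$. Then
$$\xi(t^*)\ge\xi(V)-\tfrac12\bigl(1+\Pi(U)\bigr),\qquad\Pi(t^*)\le\Pi(t_0\setminus V)+\Pi(V\setminus U).$$
Taking expectations gives $S^-\ge\xi(U)/2-\ell-1/2$. The claim follows from $t\setminus s\subseteq(t\setminus V)\cup U$. □

The usual rounding of a fractional cover multiplies its size by $\ln|\mathcal T|$. Lemma 4 allows us to avoid this dependence.

**Lemma 5:** If an $(\ell,h)$-fractional cover $\nu$ exists and $h\ge1$, then there is a cover $\mathcal K$ with
$$m\,\varepsilon(\mathcal K)\le13\ell+2S^-+4,\qquad\ln|\mathcal K|\le C(h+\ln2m).$$

**Proof:** Let $u_t$ be the mean of the indicator of $s$ under $\nu(\cdot\mid\mathcal T_\ell(t))$. Then $0\le u_t\le1_t$ and $\xi(1_t-u_t)\le\ell$. For $\lambda>0$, Jensen's inequality gives
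$$\lambda G(u_t)\le h+\ln\sum_s\nu(s)e^{\lambda G(s)}.$$
The right side does not depend on $t$, and its expectation is at most $h+\lambda^2m/2$. Hence $\mathbb E\max_tG(u_t)\le\sqrt{2mh}$.

Apply Theorem 2 to a maximal $1/4$-separated set of the functions $u_t$ in $L^2(\xi)$. It follows that $\mathcal T$ splits into at most $e^{Cmh}$ classes, each of which has a member $t_0$ with $\xi((u_t-u_{t_0})^2)\le1/16$ for all its members $t$.

Fix a class and put $V=\{u_{t_0}\ge1/2\}$. On $V\setminus t$ we have $|u_t-u_{t_0}|\ge1/2$, so $\xi(V\setminus t)\le1/4$. On $t\setminus V$ we have $u_t\le3/4$ or $|u_t-u_{t_0}|\ge1/4$, so $\xi(t\setminus V)\le4\ell+1$. By Lemma 4, the intersection $s$ of the class satisfies $\xi(t\setminus s)\le12\ell+2S^-+4$ for every $t$ in the class.

Now draw $\lceil e^h(Cmh+1)\rceil$ patterns independently from $\nu$. For each class intersection $s$, they all miss $\mathcal T_\ell(s)$ with probability at most $e^{-Cmh-1}$. Some outcome therefore meets all these families, and it is the required cover. □

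### 4.3 Bounds on Covers and on the Data Size

We now prove the main result (2).

**Theorem 3:** For all integers $m,j\ge1$, there is a cover $\mathcal K$ with
$$\varepsilon(\mathcal K)\le Cj\,\bar\Delta^-(m),\qquad\ln|\mathcal K|\le C\,m\,\bar\Delta^-(m)\log^{(j)}m .$$

**Proof:** Write $S=S^-$. Define
$$\alpha_1=\lceil\log^{(j)}m\rceil+2,\qquad\alpha_{i+1}=2^{\alpha_i},\qquad k_0=1,\qquad k_i=4^{\alpha_i}=\alpha_{i+1}^2\quad(i\ge1).$$
Then $\alpha_i\ge\max\{3,2^i\}$ and $1+\ln k_i\le2\alpha_i$. By induction, $\alpha_{i+1}\ge4\log^{(j-i)}m$ for $1\le i\le j$. In particular, $k_j\ge16m^2\ge8m+1$.

Let $\mu$ be any distribution on $\mathcal T$. Starting from $\mu_0=\mu$, obtain $\mu_i$ from $\mu_{i-1}$ by Lemma 3 with $(k,K)=(k_{i-1},k_i)$, using fresh randomness each time. Since $L_1=0$, (7) gives $\mathbb EL_{k_i}(\mu_i)\le iS$. By (5) and (8),
$$\mathbb E\,\mathrm{KL}(\mu_j\|\mu)\le2\alpha_1S+\sum_{i=2}^j\frac{2\alpha_i}{\alpha_i^2}\,iS\le(2\alpha_1+3)S\le3\alpha_1S.$$
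By Markov's inequality, some realization $\pi$ of $\mu_j$ satisfies both $L_{k_j}(\pi)\le3jS$ and $\mathrm{KL}(\pi\|\mu)\le9\alpha_1S$.

Put $V=\{x:g_\pi(x)\ge1-1/(8m)\}$, and draw $t$ from $\pi$. Then $\mathbb E\xi(V\setminus t)\le1/8$. Outside $V$ we have $g_\pi^{k_j-1}\le1/e$, and hence $g_\pi\le2(g_\pi-g_\pi^{k_j})$. This gives $\mathbb E\xi(t\setminus V)\le6jS$. So the family
$$\mathcal A=\{t:\ \xi(V\setminus t)\le1/2,\ \ \xi(t\setminus V)\le24jS\}$$
has $\pi(\mathcal A)\ge1/2$. By (4), $\mu(\mathcal A)\ge e^{-18\alpha_1S}/4$. By Lemma 4, $s=\bigcap\mathcal A$ satisfies (6) with
$$\ell=74jS+1,\qquad h=18\alpha_1S+2 .$$

As $\mu$ was arbitrary, an $(\ell,h)$-fractional cover exists. The theorem follows from Lemma 5, because $\alpha_1\le4\log^{(j)}m$ and, by Lemma 1, $S+1+\ln2m\le Cm\bar\Delta^-(m)$. □

If the overestimate is controlled instead, then no iterated logarithm is needed.

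**Theorem 4:** We have $\Delta^-(m)\le C\bar\Delta^+(m)$. Moreover, there is a cover $\mathcal K$ with $\varepsilon(\mathcal K)\le C\bar\Delta^+(m)$ and $\ln|\mathcal K|\le Cm\bar\Delta^+(m)$.

**Proof:** Write $S=S^+$, and let $\mu$ be given. For the family of complements of patterns, the quantity $S^-$ equals $S$. Apply Lemma 3 to that family with $k=1$ and $K=2$. Some realization gives a distribution $\pi$ on $\mathcal T$ with
$$\mathrm{KL}(\pi\|\mu)+\xi\bigl(g_\pi(1-g_\pi)\bigr)\le3S.$$
Put $V=\{g_\pi\ge1/2\}$. For $t$ drawn from $\pi$, we have $\mathbb E\xi(t\triangle V)=\xi(\min\{g_\pi,1-g_\pi\})\le6S$. By Markov's inequality and (4), the family $\mathcal A=\{t:\xi(t\triangle V)\le12S\}$ has $\mu(\mathcal A)\ge e^{-6S}/4$.

Let $W$ be a Poisson process on $V$ with intensity $\xi$. Let $s(W)$ be the intersection of all patterns that contain $W$, or an arbitrary pattern if there is none.

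Fix $t\in\mathcal A$. The event $W\subseteq t$ has probability $e^{-\xi(V\setminus t)}\ge e^{-12S}$. Conditionally on it, $W$ has the law of the restriction $W'$ of $\Pi$ to $V\cap t$. Now $s(W')\subseteq t$, and
$$\mathbb E\xi(s(W'))\ge\mathbb E\Pi(s(W'))-S\ge\xi(V\cap t)-S\ge\xi(t)-13S.$$
So $s(W)\in\mathcal T_{26S}(t)$ with probability at least $e^{-12S}/2$. Averaging over $\mu$ shows that some outcome $s(W)$ satisfies (6) with $\ell=26S$ and $h=18S+3$.

Let $\nu$ be the resulting fractional cover. Every $s\in\mathcal T_\ell(t)$ has $(\xi-\Pi)(s)\ge(\xi-\Pi)(t)-\ell$. Using Lemma 2 with $\beta=-1/4$ and $\beta=1$, and the symmetry of $G$, we get
$$\frac{S^--\ell}4-h\le\Phi_\nu\Bigl(\frac{\xi-\Pi}4\Bigr)\le\Phi_\nu\Bigl(\frac G2\Bigr)\le\Phi_\nu(\Pi-\xi)\le S .$$
Thus $S^-\le C(S+1)$. Both claims now follow from Lemmas 1 and 5. □

These covers give the estimate (3).

**Theorem 5:** For every $P$, $\mathcal T$ and $m$,
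$$c\,\bar\Delta^-(m)\le F(m)+\sigma\le C\min\bigl\{\bar\Delta^-(m)\log^*m,\ \bar\Delta^+(m)\bigr\}.$$
For Boolean patterns, $\log^*m$ may be replaced by $\log^*\min\{m,n\}$.

**Proof:** Let $\nu$ be uniform on a cover $\mathcal K$. Then $\Phi_\nu(Z)\le\mathbb E\max_{s\in\mathcal K}Z(s)\le\Phi_\nu(Z)+\ln|\mathcal K|$. Lemma 2 with $\beta=\pm1$ gives
$$S^-\le m\,\varepsilon(\mathcal K)+\ln|\mathcal K|+2\sqrt m\,w(\mathcal K),\tag{10}$$
$$\tfrac12\sqrt m\,w(\mathcal K)\le\ln|\mathcal K|+\min\{S^-,S^+\}.\tag{11}$$
The lower bound follows from (10) and Lemma 1. The upper bounds follow from (11) and Lemma 1, applied to the cover of Theorem 3 with $j=\log^*m$ and to the cover of Theorem 4.

If $|\mathcal T_n|\le2m$, then $\mathcal K=\mathcal T_n$ already gives $F(m)\le C\bar\Delta^-(m)$. Otherwise $m<3^n+1$, and $\log^*m\le\log^*n+2$. □

For $0<\delta<1$, let $M(\delta)$ be the least $m$ with $\Delta^-(m)\le\delta$. This is the needed number of false examples.

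**Corollary 1:** Let $j\ge1$ and $m=\max\{M(\delta),\lceil\delta^{-2}\rceil\}$. Then
$$M(\delta)\le1+\frac{2\ln N(\delta/2)}{\delta^2},\qquad m\log^{(j)}m\ge\frac{c\,\ln N(Cj\delta)}{\delta}.$$

**Proof:** The first bound is (1). The second is Theorem 3, since $\Delta^-$ is nonincreasing and hence $\bar\Delta^-(m)\le4\delta$. □

For a fixed margin, the needed size is therefore the logarithm of the size of a cover, in every domain. This holds up to a constant factor in the margin and a factor $\log\log\cdots\log m$, with any fixed number of logarithms.

The next corollary answers Problem 2 for the true examples.

**Corollary 2:** $\ \Delta^+(m)\le\Delta^{\rm rnd}(m)\le C\bar\Delta^+(m)$.

**Proof:** The first inequality is Jensen's. The second follows from $\Delta^{\rm rnd}\le\Delta^++\Delta^-$ and Theorem 4. □

Since the bounds do not depend on $\Omega$ or $|\mathcal T|$, they also give a converse to the classical bracketing condition.

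**Corollary 3:** Let $\mathcal T$ be a countable family of events in any probability space, closed under finite intersections, and define $\Delta^-$ with a supremum. Then $\Delta^-(m)\to0$ if and only if, for every $\varepsilon>0$, there are finitely many events such that each $t\in\mathcal T$ contains one of them, $s$, with $P(t\setminus s)\le\varepsilon$.

**Proof:** Sufficiency follows as in (1). For necessity, choose $m$ with $C(\Delta^-(m)+3/\sqrt m)\le\varepsilon$. Exhaust $\mathcal T$ by increasing finite subfamilies closed under intersection. Apply Theorem 3 with $j=1$ to each of them, taking its atoms as $\Omega$. Color each member by the cover element assigned to it. The number of colors is bounded independently of the subfamily.

A diagonal subsequence gives a coloring of $\mathcal T$. Each $t$ exceeds the intersection of any finitely many members of its color class by measure at most $\varepsilon$. By continuity of $P$, the same holds for the intersection of the whole class. These intersections are the required events. □

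## 5. Conclusion

We examined, for arbitrary domains, the two ideas behind the hypothesis of [9]. For the true examples, randomly labeled data give the correct margin up to a constant factor and the term $\sigma$, provided that they follow the distribution of those examples. For the false examples, such data can be far too pessimistic. There the margin is determined by the best cover of the patterns, up to a factor of order $\log^*m$, and this factor is necessary.

Our results treat all thresholds $(a_1,a_0)$ at once. They do not determine the needed size for one fixed pair of thresholds, such as $a_0=0$, and they do not give an efficient algorithm for finding a good cover. Both questions remain for future work.
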